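# How Many Values Must Be Tried? Identifying Causal Effects from Response-Only Interventions with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision variable often has far more values than one can afford to try. We ask how many must be tried to identify its effect at all values, when the observational distribution is known, latent confounders may exist, and an intervention reveals only the mean of the response. We answer this for every causal graph over finite variables. A polynomial-time criterion separates three cases: no intervention is needed, a number independent of the number of values suffices, or every value must be tried. In the middle case the effect is unidentifiable from observational data, yet generically $r$ interventions are necessary and $r+1$ suffice, even when the graph is unknown. For $d$-valued variables, $r=c\,d^{\kappa}+O(d^{\kappa-1})$, where both $c$ and $\kappa$ are read from vertex cuts. For a known graph without genericity, a second cut gives the exponent, which can be larger.

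## 1 Introduction

Suppose that a clinic can prescribe a drug at any of $K$ doses and wants to know the recovery rate at each. It has detailed observational records. It can also run a trial arm at a chosen dose, but the trial records only recovery. Running all $K$ arms settles the matter. The hope is that the records make most of them unnecessary.

Wang and Zhou [1] study this response-only setting with an unknown graph and latent confounders. They use the interventional data to select a generalized back-door set, and the adjustment formula then gives the effect at the untried values. When no such set exists, their method returns "Fail". This suggests a question about what the failure costs. *If an effect cannot be identified from observational data, must every value be tried? If not, how many?*

One might expect a dichotomy, in which either a formula covers all values or each value needs its own arm. We show that there is a third case, and we determine its cost.

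1. A graphical criterion decides whether no arms, boundedly many arms, or all $K$ arms are needed (Thm. 3).
2. In the bounded case, the generic number of arms is $r$ or $r+1$ for a rank $r$ independent of $K$ (Thm. 4). The same holds without knowledge of the graph, so ignorance of the graph costs at most one arm (Thm. 5).
3. Vertex cuts give the exponent and the leading constant of $r$ (Thm. 6), and the exponent for the worst model (Thm. 7).

Proofs and related work are in the appendices.

## 2 Preliminary

Let $G$ be an acyclic directed mixed graph on the observed variables $V$. Each $w\in V$ has a finite number $n_w\ge2$ of states, and $n_S=\prod_{w\in S}n_w$. The decision variable $X$ has states $[K]=\{1,\dots,K\}$. The states of the response $Y$ are rational numbers.

A *model* $\mathcal M$ on $G$ has finitely many independent latent variables, each with an arbitrary finite number of states. Any two children of a latent variable are joined by a bidirected edge. Each $w\in V$ has a strictly positive conditional distribution $p_w$ given its observed and latent parents. We write $P$ for the observational distribution and
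$$f(x)=\mathbb E[Y\mid do(X=x)]$$
for the *curve*. For binary $Y$, the curve is equivalent to $P(Y\mid do(X))$. The *arm* $x$ reveals $f(x)$. Both $P$ and the arms are known exactly.

**Definition 1 (Sufficient arms).** A set $J\subseteq[K]$ *suffices* for $\mathcal M$ if every model on $G$ with the same $P$ and the same $f|_J$ has the same curve. Let $\nu(\mathcal M)$ be the least size of such a set.

A procedure that is always correct, adaptive or not, must try at least $\nu(\mathcal M)$ arms.

A nonempty set $S\subseteq V$ is *connected* if the bidirected edges inside $S$ connect it. The *districts* of $S$ are its maximal connected subsets. We write $\mathrm{pa}(S)$ for the set of vertices with a child in $S$. The *sinks* of $S$ are the elements of $S\setminus\mathrm{pa}(S)$. Put
$$Q_S(v)=\mathbb E\prod_{w\in S}p_w=P(v_S\mid do(v_{V\setminus S})),$$
where the expectation is over the latent variables. This function depends only on $v_{S\cup\mathrm{pa}(S)}$. Also $Q_V=P$ and $Q_\emptyset=1$.

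**Proposition 1 (Tian and Pearl [3]).** *(a) $Q_S$ is the product of $Q_T$ over the districts $T$ of $S$. (b) If $w$ is a sink of $S$, then $\sum_{v_w}Q_S=Q_{S\setminus\{w\}}$. (c) Each factor in (a) is obtained from $Q_S$ by sums over variables in $S$, products and quotients.*

Following [5], let $\mathcal I(S)$ consist of the districts of all sets obtained from $S$ by repeatedly deleting a sink or passing to a district. The members of $\mathcal I=\mathcal I(V)$ are called *intrinsic*.

## 3 The Proposed Approach

We first show why two direct methods are not enough. We then separate the coordinates of a model that $P$ reveals from those that it hides, and study how the hidden ones enter the curve.

### 3.1 Two direct methods

The first method tries every value. The second computes the curve from $P$, by adjustment or by the complete identification algorithm [4]. Consider the graph
$$G_1:\qquad W\to X\to M\to Y,\qquad W\leftrightarrow M,\quad W\leftrightarrow Y,\quad X\leftrightarrow Y .$$
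The effect of $X$ on $Y$ is unidentifiable, so the second method fails. However,
$$f(x)=\sum_m a_x(m)\,b(m),\qquad a_x(m)=\sum_wP(w)P(m\mid w,x),\tag{1}$$
where $b(m)=\mathbb E[Y\mid do(M=m)]$ is unknown but does not depend on $x$. If $M$ is binary, any two arms with different vectors $a_x$ determine the curve, however large $K$ is.

A binary mediator alone does not explain this. We will see that after adding $M\leftrightarrow Y$, all $K$ arms are needed.

### 3.2 An equivalent condition for observational agreement

For connected $S$, let $\mathcal W_S$ be the space of real functions of $v_{S\cup\mathrm{pa}(S)}$ whose sum over each sink of $S$ is zero. Let $E_w$ denote uniform averaging over $v_w$, and define
$$\theta_S=\prod_{w\text{ a sink of }S}(1-E_w)\,Q_S\ \in\mathcal W_S .$$
Let $\theta$ collect the $\theta_S$ for all connected $S$, intrinsic or not.

**Lemma 2.**

*(a) For every $S\subseteq V$, the number $Q_S(v)$ is a polynomial over $\mathbb Q$ in the numbers $\theta_T(v)$, $T\in\mathcal I(S)$. The polynomial does not depend on $v$. If $X\notin S$, it does not depend on $K$.*

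*(b) The distribution $P$ and the family $(\theta_S)_{S\in\mathcal I}$ determine each other by rational functions over $\mathbb Q$.*

*(c) The set $\Theta$ of values of $\theta$ attained by models on $G$ is open in $\bigoplus_S\mathcal W_S$.*

Thus, at every model, the non-intrinsic coordinates can be moved slightly in any direction without changing $P$.

Fix a rational basis of each $\mathcal W_S$. If $X\in\mathrm{pa}(S)$, this space is a direct sum of $K$ identical *slices*, one for each value of $X$, and we use the same basis in each slice.

**Definition 2 (Generic model).** A model is *generic on $G$* if the coordinates of $\theta$ are algebraically independent over $\mathbb Q$.

This excludes a Lebesgue-null subset of $\Theta$. It plays the role that faithfulness and Assumption 1 play in [1].

### 3.3 A graphical characterization

Let $R$ be the set of ancestors of $Y$, including $Y$, in the graph with $X$ deleted. Let $R'=R\setminus\{Y\}$.

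**Definition 3 (Blocks).** A *block* is a district $C$ of $R$. It is *direct* if it contains a child of $X$, and *hedged* if it is not intrinsic. Its *scope* is $B_C=(C\cup\mathrm{pa}(C))\cap R'$.

Whether a block is hedged is decided in polynomial time by the usual hedge test, recalled in Appendix A.

Put $\bar Q_C=\sum_y y\,Q_C$ for the block containing $Y$, and $\bar Q_C=Q_C$ for the other blocks. By Prop. 1,
$$f(x)=\sum_{v_{R'}}\ \prod_{C}\bar Q_C(v_{B_C};x),\tag{2}$$
and only the factors of direct blocks depend on $x$.

**Theorem 3.** *Every graph falls into exactly one of the following cases.*

1. *No block is hedged. Then $\nu(\mathcal M)=0$ for every model.*
2. *Some block is hedged, but no hedged block is direct. Then $\nu(\mathcal M)\le n_{R'}$ for every model and every $K$, and $\nu(\mathcal M)\ge1$ for every generic model.*
3. *Some block is both hedged and direct. Then $\nu(\mathcal M)=K$ for every generic model.*

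*If each arm instead reveals the joint distribution of all variables, the generic numbers of arms are $0$, $1$ and $K$.*

So observing only the response can cost additional arms only in case 2.

### 3.4 Learning the curve from interventional data

Assume case 1 or 2. By Lemma 2(a), formula (2) involves only the $\theta_S$ with $S\in\mathcal I(C)$ for some block $C$. We sort their coordinates into three groups.

- $\alpha_x$ lists the $x$-slices of those with $X\in\mathrm{pa}(S)$.
- $\beta$ lists the remaining ones with $S$ intrinsic.
- $u$ lists the remaining ones with $S$ not intrinsic.

A direct block $C$ is intrinsic, so $\mathcal I(C)\subseteq\mathcal I$. Hence $P$ determines every $\alpha_x$, as well as $\beta$. There is one polynomial $\varphi$ over $\mathbb Q$, independent of $x$ and $K$, such that
$$f(x)=\varphi(\alpha_x;\beta,u).\tag{3}$$

**Definition 4 (Response rank).** The *response rank* $r$ is the largest dimension, over complex $(\beta,u)$, of the span of the polynomials $\alpha\mapsto\partial\varphi/\partial u_i(\alpha;\beta,u)$. In case 1 it is $0$. In case 3 we set $r=\infty$.

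**Theorem 4.** *Let $\mathcal M$ be generic on $G$. If $|J|<\min(K,r)$, then some generic model on $G$ has the same $P$ and $f|_J$ but a different curve. If $|J|\ge r+1$, then $J$ suffices.*

When the graph is unknown, a competing model can extrapolate by an entirely different formula. The next theorem shows that this requires no further arms.

**Theorem 5.** *Let $\mathcal M$ be generic on a graph $G$ with response rank $r<\infty$. Let $\mathcal M'$ be generic on any graph over the same variables. If the two models have the same observational distribution and agree on $r+1$ arms, then they have the same curve.*

The proof uses the symmetry of every model class under relabeling the values of $X$. This symmetry transfers algebraic relations from the tried values to the untried ones.

> **Algorithm 1** Identifying the curve without the graph
>
> **input:** the observational distribution $P$
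>
> 1. Set $J=\emptyset$.
> 2. While two generic models, on any graphs, fit $(P,f|_J)$ and have different curves, try any new arm and add it to $J$.
>
> **output:** the curve shared by the generic models that fit.

On a generic model, Alg. 1 is correct and stops after at most $\min(K,r+1)$ arms. A learner who knows the graph needs at least $\min(K,r)$. Alg. 1 is an identification procedure, and we make no claim about its running time.

*Remark.* Some genericity is unavoidable when the graph is unknown. Without it, all $K$ arms are needed whenever $Y$ is not an ancestor of $X$. On the other hand, Thm. 5 needs only that a single polynomial for each graph does not vanish. Both facts are proved in Appendix C.

## 4 Theoretical Results

We now compute the number of arms from the graph. Assume case 2, and let each variable in $R'$ have $d$ states.

**Definition 5 (Cuts).** Let $H$ be the undirected graph on $R'$ in which two vertices are adjacent if they lie in a common scope. Let $A$ be the union of the scopes of the direct blocks. For $B\subseteq R'$, let $\mathrm{cut}(B)$ be the least size of a vertex set meeting every path of $H$ from $A$ to $B$, including one-vertex paths. Put
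$$\kappa=\max_{C\text{ hedged}}\mathrm{cut}(B_C),\qquad \lambda=\mathrm{cut}\Big(\bigcup_{C\text{ hedged}}B_C\Big).$$
Two hedged blocks $C,C'$ that attain $\kappa$ are *equivalent* if $\mathrm{cut}(B_C\cup B_{C'})=\kappa$. Let $c$ be the number of equivalence classes.

Appendix D shows that this is an equivalence relation and that $\kappa\ge1$. The three numbers are found by $O(|V|^2)$ maximum-flow computations.

**Theorem 6.** *The response rank is $r=c\,d^{\kappa}+O(d^{\kappa-1})$, where the implied constant depends only on $G$.*

Generic models are thus governed by the cuts to individual hedged blocks. The worst model is governed by the cut to all of them together.

**Theorem 7.** *For every model, one can compute from $G$ and $P$ a set $J$ of at most $d^\lambda$ arms and weights $\mu_j(x)\in[-1,1]$ such that*
$$f(x)=\sum_{j\in J}\mu_j(x)f(j)\qquad\text{for all }x\in[K].$$
*Conversely, some model on $G$ has $\nu(\mathcal M)\ge\min(K,\lfloor d/2\rfloor^{\lambda})$.*

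The first part is stable under errors in the arms. If $P$ is known and each arm in $J$ is measured to within $\varepsilon$, the whole curve is known to within $d^\lambda\varepsilon$.

| | All variables observed, generic, graph known | Response only, generic, graph known | Response only, generic, graph unknown | Response only, worst model, graph known |
|---|---|---|---|---|
| Case 1 | $0$ | $0$ | $0$ or $1$ | $0$ |
| Case 2 | $1$ | $r$ or $r+1$ | $r$ or $r+1$ | $\Theta(d^\lambda)$ |
| Case 3 | $K$ | $K$ | $K$ | $K$ |

Table 1: Number of arms needed when $K$ is large.

## 5 Examples

**One mediator.** The blocks of $G_1$ are $\{M\}$, which is direct and intrinsic, and $\{Y\}$, which is hedged. Here $\kappa=\lambda=c=1$, and (1) gives $r=d$. With the graph known, $d$ arms are generically necessary and sufficient when $K\geq d$.

**The extra arm can be necessary.** Let $G_2$ be $G_1$ with $M\leftrightarrow Y$ added. Its only block $\{M,Y\}$ is direct and hedged, so all $K$ arms are needed. The two graphs have the same intrinsic sets.

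Let $K>d$, and take a generic model on $G_1$ and any $d$ arms. By (1), their values are algebraically independent over $\mathbb Q(P)$. View this model as a model on $G_2$. There, each $f(x)$ is a nonconstant affine function of its own slice of $\theta_{\{M,Y\}}$. By Lemma 2(c), we can keep $P$ and the $d$ arms fixed, move the remaining coordinates to generic values, and change the untried part of the curve. Without the graph, $G_1$ therefore needs exactly $d+1$ arms.

**The two exponents can differ.** Take the directed edges
$$W\to X\to M_i\ \ (i=1,\dots,4),\qquad M_1,M_2\to D_1,\qquad M_3,M_4\to D_2,\qquad D_1,D_2\to Y,$$
and all edges $W\leftrightarrow M_i$, $W\leftrightarrow D_j$ and $X\leftrightarrow D_j$. The hedged blocks are $\{D_1\}$ and $\{D_2\}$. The graph $H$ consists of the triangles $M_1M_2D_1$ and $M_3M_4D_2$, joined by the edge $D_1D_2$, and $A=\{M_1,\dots,M_4\}$. Hence $\kappa=3$, $c=2$ and $\lambda=4$. For large $K$, a generic model needs $2d^3+O(d^2)$ arms, while the worst model needs $\Theta(d^4)$.

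## 6 Conclusion

An unidentifiable effect need not be measured at every value. Boundedly many response-only arms suffice exactly when no hedged block contains a child of the decision variable. Their generic number is determined to within one, whether or not the graph is known.

Two problems remain. Running Alg. 1 for each decision variable identifies all effects on the response, but arms on one variable can inform another, and we have not determined the optimal total. We also have no efficient finite-sample version of Alg. 1.

## Appendix A Coordinates of a Model

### A.1 The hedge test

Let $C$ be connected and start with $F=V$. Alternately replace $F$ by the ancestors of $C$ within $F$, and by the district of $F$ containing $C$, until nothing changes. These steps consist of deleting sinks and passing to districts. So if the final set is $C$, then $C$ is intrinsic.

Otherwise the final set $F\supsetneq C$ is connected, and each vertex of $F\setminus C$ has a child in $F$. Any allowed operation on a superset of $F$ that keeps $C$ therefore keeps $F$. Hence $C$ is not intrinsic.

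### A.2 Proof of Lemma 2

**(a)** Use induction on $|S|$. For disconnected $S$, apply Prop. 1(a). For connected $S$, expanding the definition of $\theta_S$ and applying Prop. 1(b) gives
$$Q_S=\theta_S-\sum_{\emptyset\ne B\subseteq S\setminus \mathrm{pa}(S)}\frac{(-1)^{|B|}}{n_B}\,Q_{S\setminus B}.\tag{4}$$
Since $\mathcal I(S\setminus B)\subseteq\mathcal I(S)$, the claim follows.

**(b)** Part (a) with $S=V$ gives one direction. Prop. 1(b) and (c) give the other.

**(c)** Fix a model. For each connected $S$, choose a basis of $\mathcal W_S$ made of products
$$\delta=\prod_{w\in S\cup\mathrm{pa}(S)}\delta_w(v_w)$$
in which the factor at every sink has sum zero.

We first write each such $\delta$ as $\prod_{w\in S}h_w$, where $h_w$ depends only on $w$ and its parents and $\sum_{v_w}h_w=0$. For each $z\in\mathrm{pa}(S)$, choose a child $\pi(z)\in S$. Put $\gamma_w=\delta_w$ at sinks and $\gamma_w=1$ outside $S$. At the other vertices of $S$, let $\gamma_w$ be a nowhere-zero function of $v_w$ with sum zero. Then
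$$h_w=\gamma_w\prod_{z:\,\pi(z)=w}\delta_z/\gamma_z$$
has the required properties.

Index all the basis elements by $b$, and write $S_b,\delta_b,h_{b,w}$ for the associated objects. For each $b$, choose a bidirected spanning tree of $S_b$, and put a new independent uniform latent sign on each of its edges. Let $s_{b,w}$ be the product of these signs at $w$. Given a real vector $t=(t_b)$, choose numbers $\varepsilon_{b,w}$ of absolute value $|t_b|^{1/|S_b|}$ with $\prod_{w\in S_b}\varepsilon_{b,w}=t_b$. Replace $p_w$ by
$$p_w+\sum_{b:\,w\in S_b}\varepsilon_{b,w}\,s_{b,w}\,h_{b,w}.$$
For small $t$, this is a model on $G$.

Expand the product defining $Q_T$ and average over the new signs. A term survives only if, for each $b$, the set of vertices contributing their $b$-summand is empty or all of $S_b$. Otherwise some tree edge contributes its sign exactly once. Therefore
$$Q_T^{(t)}=\sum_{\mathcal B}\Big(\prod_{b\in\mathcal B}t_b\delta_b\Big)\,Q_{T\setminus\bigcup_{b\in\mathcal B}S_b},$$
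where $\mathcal B$ ranges over the families whose sets $S_b$ are disjoint subsets of $T$.

So $t\mapsto\theta^{(t)}$ is a polynomial map. At $t=0$, the derivative $\partial\theta_T/\partial t_b$ is zero unless $S_b\subseteq T$, and it equals $\delta_b$ if $S_b=T$. The Jacobian is block triangular with identity blocks on the diagonal. The inverse function theorem proves (c). $\square$

## Appendix B Proofs for the Results in Section 3.3

We first show that (2) can simulate an arbitrary sum of products, although its factors are normalized. For tables $t_C$ on $[n]^{B_C}$, one for each block, put
$$\Phi(t)=\sum_{z\in[n]^{R'}}\prod_Ct_C(z_{B_C}).$$
Let $k$ be the number of blocks.

**Lemma 8.** *Fix $x$, and set $\theta_S=0$ for every connected $S$ that is not a block. In each case below there are linear maps $t_C\mapsto\theta_C$, with values in the $x$-slice when $C$ is direct, under which the polynomial $f(x)$ takes the stated form. The constants do not depend on $x$, and $\eta\neq0$.*

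*(a) If $2n\le n_w$ for all $w\in R'$, then $f(x)=\eta_0+\eta\,\Phi(t)$.*

*(b) If $n<n_w$ for all $w\in R'$, then $f(x)=\eta\,\Phi(t)+{}$terms of degree less than $k$ in $t$.*

*Proof.* By (4), $Q_C=1/n_C+\theta_C$. Fix two states $y_0\ne y_1$ of $Y$. Every $w\in R'$ has a child $\pi(w)\in R$, and the edges $w\to\pi(w)$ form a spanning tree of $R$.

(a) Give each state of $w\in R'$ a label $z_w\in[n]$ and a sign $s_w\in\{0,\pm1\}$, so that each pair $(z,\pm1)$ occurs exactly once. Put $s_Y=\mathbf 1_{y_1}-\mathbf 1_{y_0}$ and
$$\theta_C=t_C(z_{B_C})\prod_{w\in C}s_w\prod_{w\in R':\,\pi(w)\in C}s_w .$$
The sign of each sink of $C$ occurs once, so $\theta_C$ sums to zero over that sink.

Expand $\prod_C(1/n_C+\theta_C)$. In a given term, let $T$ be the union of the blocks that contribute $\theta_C$. If $T\ne\emptyset,R$, some tree edge $w\to\pi(w)$ has exactly one end in $T$. Then $s_w$ occurs once, and the sum over $v_w$ vanishes. The term $T=\emptyset$ is constant. The term $T=R$ contributes $2^{|R'|}(y_1-y_0)\Phi(t)$.

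(b) Name $n+1$ of the states of each $w\in R'$ as $0,1,\dots,n$. Map the indicator table of $z\in[n]^{B_C}$ to
$$\prod_{w\text{ a sink of }C}(\mathbf 1_{z_w}-\mathbf 1_0)(v_w)\prod_{w\in\mathrm{pa}(C)\setminus\{X\}}\mathbf 1_{z_w}(v_w),$$
where the factor at $Y$ is $\mathbf 1_{y_1}-\mathbf 1_{y_0}$. The degree-$k$ part of $f(x)$ is $\sum_{v_R}v_Y\prod_C\theta_C$. Every $w\in R'$ lies in $\mathrm{pa}(C)$ for some block $C$, so only its states in $[n]$ contribute. The sum is $(y_1-y_0)\Phi(t)$. $\square$

**Proof of Theorem 3.** In case 1, $P$ determines every factor of (2).

In case 2, write (2) as an inner product $f(x)=\langle a_x,b\rangle$ in $\mathbb R^{n_{R'}}$. Here $b$ is the product of the hedged factors and does not depend on $x$, while $a_x$ is the product of the other factors and is determined by $P$. Any set of arms whose vectors form a basis of $\mathrm{span}\{a_x\}$ suffices.

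Now let $C$ be a hedged block and fix $x$. By Lemma 8(a) with $n=1$, the polynomial $f(x)$ depends on some coordinate of $\theta_C$. This coordinate lies in the $x$-slice if $C$ is direct. At a generic model, the corresponding partial derivative is nonzero. By Lemma 2, a small change of this coordinate gives a model with the same $P$ and a different $f(x)$. The new value can be chosen to keep the model generic. This proves $\nu(\mathcal M)\ge1$.

If $C$ is also direct, Lemma 2(a) shows that this change preserves $Q_{V\setminus\{X\}}$ at every value $x'\neq x$. So arm $x$ is needed even when all other arms are fully observed. This proves case 3.

Finally, a fully observed arm $x$ gives $Q_R$ at $x$, and hence every $Q_C$ at $x$ by Prop. 1(c). In case 2 the hedged factors do not depend on $x$, so one such arm suffices. $\square$

## Appendix C Proofs for the Results in Section 3.4

Fix a generic model in case 1 or 2, and put $g=\varphi(\cdot\,;\beta,u)$, so that $f(x)=g(\alpha_x)$. Let $\Gamma$ be the Zariski closure of
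$$\{\varphi(\cdot\,;\beta,u'):u'\text{ complex}\}$$
in a finite-dimensional space of polynomials in $\alpha$. It is irreducible and defined over $\mathbb Q(\beta)$. Its dimension is the maximal rank of the differential of the parametrization, which is at most $r$.

For $J\subseteq[K]$, put
$$\Gamma_J=\{g'\in\Gamma:\ g'(\alpha_i)=g(\alpha_i)\text{ for all }i\in J\}.$$
Let $\mathbb F_J$ be the algebraic closure in $\mathbb C$ of $\mathbb Q(\beta,u,\alpha_i:i\in J)$. Genericity gives the following fact.

$(*)$ If $x\notin J$, no nonzero polynomial with coefficients in $\mathbb F_J$ vanishes at $\alpha_x$.

**Lemma 9.** *If $|J|=r$, every member of $\Gamma_J$ has coefficients in $\mathbb F_J$. If $|J|=r+1$, then $\Gamma_J=\{g\}$.*

*Proof.* We show by induction on $|J|$ that every irreducible component of $\Gamma_J$ other than $\{g\}$ has dimension at most $r-|J|$. Such a component is defined over the algebraically closed field $\mathbb F_J$, so it has an $\mathbb F_J$-point $g'\ne g$. For $x\notin J$, fact $(*)$ gives $g'(\alpha_x)\ne g(\alpha_x)$. The equation for $x$ therefore cuts out a proper closed subset of the component, which has smaller dimension.

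When $|J|=r$, the set $\Gamma_J$ is finite and defined over $\mathbb F_J$. When $|J|=r+1$, only $g$ remains. $\square$

**Proof of Theorem 4.** Case 3 was proved in Appendix B, so assume case 1 or 2.

A model on $G$ with the same $P$ has the same $\alpha_x$ and $\beta$. Its curve is therefore $x\mapsto g'(\alpha_x)$ for some $g'\in\Gamma$. If it agrees with $f$ on $r+1$ arms, Lemma 9 gives $g'=g$.

Now let $|J|<\min(K,r)$ and choose $x\notin J$. At generic $(\beta,u)$, the span in Def. 4 has dimension $r$. Choose $|J|+1$ linearly independent derivatives $\partial\varphi/\partial u_i$. The determinant of their values at $|J|+1$ variable points is a nonzero polynomial. By genericity, it is nonzero at the points $\alpha_j$, $j\in J\cup\{x\}$.

Replacing the chosen coordinates $u_i$ by the numbers $f(j)$, $j\in J\cup\{x\}$, therefore gives local coordinates on $\Theta$. These are again algebraically independent, by the Jacobian criterion. Move $f(x)$ slightly, to a number transcendental over the other new coordinates, and keep those fixed. The resulting model has the same $P$ and $f|_J$. The field generated by its coordinates contains $\dim\Theta$ algebraically independent numbers, so the model is generic. $\square$

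**Proof of Theorem 5.** Let $f'$ be the curve of $\mathcal M'$. Suppose $f=f'$ on $J$, with $|J|=r+1$, and fix $x\notin J$.

*Step 1: transferring relations.* The data $(P,f|_J)$ are polynomials over $\mathbb Q$ in $\theta$. A polynomial relation over $\mathbb Q$ among them holds at a generic model if and only if it holds identically on that graph. The two models have the same data. Hence all generic models on either graph satisfy exactly the same relations.

Fix $j\in J$, and exchange the labels $j$ and $x$ of $X$ in both models. This acts on the coordinates by an invertible linear map over $\mathbb Q$, so both models remain generic. It permutes the entries of $P$ in the same way in both. It follows that the tuples
$$\big(P,\ f|_{J\setminus\{j\}},\ f(x)\big)\qquad\text{and}\qquad\big(P,\ f|_{J\setminus\{j\}},\ f'(x)\big)$$
satisfy the same polynomial relations over $\mathbb Q$.

*Step 2: producing members of $\Gamma$.* By Step 1, an isomorphism between the fields generated by these tuples sends the first tuple to the second. The field $\mathbb Q(\theta)$ is finitely generated, and $\mathbb C$ is algebraically closed of infinite transcendence degree. So the isomorphism extends to an embedding $\psi_j:\mathbb Q(\theta)\to\mathbb C$.

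Since $\psi_j$ fixes $P$, it fixes $\beta$ and every $\alpha_i$, by Lemma 2(b). Put $g_j=\varphi(\cdot\,;\beta,\psi_j(u))$. Applying $\psi_j$ to (3) gives
$$g_j\in\Gamma_{J\setminus\{j\}},\qquad g_j(\alpha_x)=f'(x).$$

*Step 3: comparing them.* If $r=0$, then $\Gamma=\{g\}$, so $g_j=g$. Suppose $r\ge1$. By Lemma 9, every $g_j$ has coefficients in $\mathbb F_J$. They all take the value $f'(x)$ at $\alpha_x$, so by $(*)$ they are the same polynomial. The sets $J\setminus\{j\}$ cover $J$, so this polynomial lies in $\Gamma_J=\{g\}$.

In both cases $f'(x)=g(\alpha_x)=f(x)$. $\square$

**Proof of the Remark.** Suppose $Y$ is not an ancestor of $X$. Choose a topological order with $X$ before $Y$, and add all forward directed edges and all bidirected edges. Any given model is also a model on this graph. Now $R$ is a single direct hedged block whose only sink is $Y$. By (4), $f(x)$ is a nonconstant affine function of the $x$-slice of $\theta_R$. By Lemma 2, we can change $f(x)$ while keeping $P$ and all other arms fixed.

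For the second claim, fix the state spaces and two graphs. The proof of Thm. 5 uses only rational identities, so it also applies to complex $\theta$ and $\theta'$, each with algebraically independent coordinates. The pairs with equal data and different curves form a constructible set. This set is thus covered by the countably many hypersurfaces $h(\theta)h'(\theta')=0$, with $h,h'$ nonzero polynomials over $\mathbb Q$.

An irreducible complex variety is not a countable union of proper closed subsets, so finitely many of these hypersurfaces cover the set. Multiplying the polynomials obtained from the finitely many pairs of graphs and sets $J$ gives one polynomial for each graph. $\square$

## Appendix D Proofs for the Results in Section 4

### D.1 Two lemmas on cuts

First, $\kappa\ge1$. If $X$ is not an ancestor of a block $C$, then all ancestors of $C$ lie in $R$, so $C$ is a district of its ancestor set and is intrinsic. Thus a hedged block receives a directed path from $X$. As the block is not direct, deleting $X$ from this path, and $Y$ if present, leaves a path of $H$ from $A$ to $B_C$.

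**Lemma 10.** *Let $\mathcal C$ be a family of hedged blocks, and let $Z$ meet every path of $H$ from $A$ to their scopes. Then (2) can be written as*
$$f(x)=\sum_{v_Z}a_x(v_Z)\,b(v_Z),$$
*where $a_x$ involves no factor from $\mathcal C$, and $b$ involves no factor of a direct block.*

*Proof.* Let $U$ be the set of vertices reachable from $A\setminus Z$ in $H-Z$. Call a block *left* if it is direct or its scope meets $U$. Scopes are cliques, so the left scopes lie in $U\cup Z$. The other scopes avoid $U$, and no block of $\mathcal C$ is left. Let $a_x$ be the product of the left factors, summed over $v_U$. Let $b$ be the product of the other factors, summed over $v_{R'\setminus(U\cup Z)}$. $\square$

The next lemma is a form of the rank theorem for undirected Gaussian models [10]. Put $I=R'\setminus A$.

**Lemma 11.** *There is a positive definite integer matrix $\Lambda$ indexed by $R'$, with off-diagonal support in the edges of $H$, that has the following property. Let $N$ be the $R'\times A$ matrix with rows $N_A=\mathrm{Id}$ and $N_I=-\Lambda_{II}^{-1}\Lambda_{IA}$. Then $\operatorname{rank}N_B=\mathrm{cut}(B)$ for every $B\subseteq R'$.*

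*Proof.* Take any positive definite $\Lambda$ with this support. Let $Z$ separate $A$ from $B$, and let $U$ consist of the vertices of $H-Z$ that are not reachable from $A\setminus Z$. Then $U\subseteq I$ and $B\subseteq U\cup Z$, and all neighbors of $U$ lie in $U\cup Z$. The equation $(\Lambda N)_U=0$ gives $N_U=-\Lambda_{UU}^{-1}\Lambda_{UZ}N_Z$. Hence $\operatorname{rank}N_B\le|Z|$.

By Menger's theorem, there are $\mathrm{cut}(B)$ disjoint paths from $A$ to $B$, each meeting $A$ only at its start. Take $\Lambda$ with $2$ on the diagonal, $-1$ on the edges of these paths, and $0$ elsewhere. This matrix is positive definite. The row of $N$ at the end of a path with $l$ edges is $1/(l+1)$ times the unit vector of its start.

So some minor of $N_B$ of size $\mathrm{cut}(B)$ is a nonzero rational function of $\Lambda$. Choose a rational positive definite $\Lambda$ at which these minors are nonzero for all $B$. Clearing its denominators does not change $N$. $\square$

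Two blocks attaining $\kappa$ are therefore equivalent exactly when their matrices $N_{B_C}$ have the same row space. This is an equivalence relation, and the union of the scopes in a class has cut $\kappa$.

### D.2 Proof of Theorem 6

**Upper bound.** Partition the hedged blocks into the $c$ classes and the remaining single blocks. Apply Lemma 10 to one part $\mathcal C$, with a minimum separator $Z$. Each coordinate of $u$ belongs to one hedged block and affects only the factor of that block. The derivatives of $\varphi$ in the coordinates of $\mathcal C$ therefore lie in the span of the $d^{|Z|}$ entries of $a_x$, viewed as polynomials in $\alpha_x$.

We have $|Z|=\kappa$ for a class and $|Z|\le\kappa-1$ for any other part. Hence
$$r\le c\,d^\kappa+|V|\,d^{\kappa-1}.$$

**Lower bound.** We choose complex parameters at which the derivatives become characters of a finite group.

*Step 1: the modulus.* Take $\Lambda$ and $N$ from Lemma 11. Let $m$ be a positive common multiple of $2\det\Lambda_{II}$ and of the numerators and denominators of all nonzero minors of $N$. It depends only on $G$. For large $d$, choose $n\equiv1\pmod m$ with $d-m\le n<d$. Identify $[n]$ with $\mathbb Z_n$ and put $\omega=e^{2\pi i/n}$.

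Every nonzero minor of $N$ is a unit modulo $n$. By Cramer's rule, the rows of a largest nonsingular submatrix of $N_B$ form a basis of the row module of $N_B$ over $\mathbb Z_n$. This module therefore has $n^{\mathrm{cut}(B)}$ elements.

Let $L_C$ be the module for $B=B_C$. For inequivalent blocks attaining $\kappa$,
$$|L_C|=n^\kappa,\qquad |L_C\cap L_{C'}|=\frac{n^{2\kappa}}{|L_C+L_{C'}|}\le n^{\kappa-1}.\tag{5}$$

*Step 2: the parameters.* Write $z^\top\Lambda z=\sum_Cq_C(z_{B_C})$ by assigning each monomial to a scope containing its variables. Use the substitution of Lemma 8(b), extended to complex tables.

For each block that is not direct, take $t_C=\omega^{q_C}$. This fixes $(\beta,u)$. For each $a\in\mathbb Z_n^A$, define a point $\alpha^{(a)}$ by giving the direct blocks the tables
$$t_C=\omega^{q_C}\,\mathbf 1[z_{B_C}=a_{B_C}].$$

*Step 3: the derivatives.* Let $C$ be hedged, and let $\xi\in\mathbb Z_n^{R'}$ be supported on $B_C$. At $\alpha^{(a)}$, the derivative of $\Phi$ with respect to $t_C$ in the direction $t_C\,\omega^{\xi^\top z}$ is
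$$\Delta(a,\xi)=\sum_{z:\,z_A=a}\omega^{z^\top\Lambda z+\xi^\top z}.$$
Substitute $z=Na+y$ with $y_A=0$. Since $(\Lambda N)_I=0$, the cross term vanishes, and
$$\Delta(a,\xi)=\omega^{a^\top N^\top\Lambda Na}\cdot\omega^{\xi^\top Na}\cdot\sum_{y\in\mathbb Z_n^I}\omega^{y^\top\Lambda_{II}y+\xi_I^\top y}.$$
The last sum does not depend on $a$. Its squared modulus is
$$\sum_{e\in\mathbb Z_n^I}\omega^{e^\top\Lambda_{II}e+\xi_I^\top e}\sum_{y\in\mathbb Z_n^I}\omega^{2e^\top\Lambda_{II}y}=n^{|I|},$$
because $2\Lambda_{II}$ is invertible modulo $n$.

After rescaling rows and columns by nonzero numbers, the columns of $\Delta$ are thus the characters $a\mapsto\omega^{\ell a}$ with $\ell\in\bigcup_{C\text{ hedged}}L_C$. Distinct characters are linearly independent. By (5),
$$\operatorname{rank}\Delta=\Big|\bigcup_{C\text{ hedged}}L_C\Big|\ \ge\ c\,n^\kappa-\binom c2n^{\kappa-1}.$$

*Step 4: returning to $\varphi$.* Multiply all tables by $s$, keeping the directions fixed. By Lemma 8(b), the corresponding matrix of derivatives of $\varphi$, divided by $\eta s^{k-1}$, tends to $\Delta$ as $s\to\infty$. For large $s$, its rank is at least $\operatorname{rank}\Delta$. By Def. 4, its rank is at most $r$. Since $n\ge d-m$, we obtain $r\ge c\,d^\kappa-O(d^{\kappa-1})$. $\square$

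### D.3 Proof of Theorem 7

**Upper bound.** Apply Lemma 10 to all hedged blocks, with $|Z|=\lambda$. Then $f(x)=\langle a_x,b\rangle$, where $P$ determines $a_x\in\mathbb R^{d^\lambda}$ and $b$ does not depend on $x$. Among the bases of $\mathrm{span}\{a_x\}$ drawn from these vectors, choose one, $(a_j)_{j\in J}$, of largest volume. This is a barycentric spanner [9]. By Cramer's rule, $a_x=\sum_j\mu_j(x)a_j$ with $|\mu_j(x)|\le1$. Taking inner products with $b$ gives the formula.

**Lower bound.** Put $n=\lfloor d/2\rfloor$, and let $B$ be the union of the hedged scopes. Take $\lambda$ disjoint paths from $A$ to $B$, each meeting $A$ only at its start and $B$ only at its end. No path edge has both ends in $A$ or both ends in $B$. So each path edge lies in the scope of a block that is neither direct nor hedged.

Give distinct codes $e(x)\in[n]^\lambda$ to $\min(K,n^\lambda)$ values of $X$. Use Lemma 8(a) with the following tables.

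- A block that is neither direct nor hedged gets the indicator that $z$ agrees at the two ends of every path edge in its scope.
- At a coded value $x$, a direct block gets the indicator that the start of path $i$ has label $e_i(x)$, for every start in its scope. At an uncoded value, it gets zero.
- In the model $\mathcal M$, hedged blocks get zero. In the model $\mathcal M_{x^*}$, for a coded value $x^*$, a hedged block gets the indicator that the end of path $i$ has label $e_i(x^*)$, for every end in its scope.

Multiply all tables by a small positive number. The uniform model has $\theta=0$, so Lemma 2(c) shows that these coordinates define models on $G$. They differ only in non-intrinsic coordinates, so they share $P$.

In $\mathcal M$, we have $\Phi=0$ at every value of $X$. In $\mathcal M_{x^*}$, we have $\Phi\ne0$ exactly at $x^*$. Every sufficient set for $\mathcal M$ must therefore contain every coded value. $\square$

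## Appendix E Related Work

Identification from response-only interventions was studied without latent confounders by Wang et al. [2], and with them by Wang and Zhou [1]. Triantafillou and Cooper [13] also use limited experimental data to select adjustment sets. These methods extrapolate through a valid adjustment set, which places the effect in case 1. For finite variables, Thm. 5 with $r=0$ covers every identifiable curve, and with $r>0$ it covers curves that no observational formula identifies.

General identification from experiments [14, 15] and minimum-cost experimental design [16] take an experiment to supply a distribution at every value of the intervened variables. They therefore do not count values. Maringgele and Etesami [17] treat individual values as separate experiments. They show that optimal selection for tightening bounds is NP-hard and give sufficient conditions for an experiment to be useless. Chen and Darwiche [18] show that, given only a graph and observational data, identifiability at one value is equivalent to identifiability at all values. We know of no earlier characterization of how many tried values determine the rest.

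Several ingredients come from earlier work. Equation (1) uses the arms as instruments for the mediator, as in instrumental-variable identification [19] and its versions for unpaired data [20]. The intrinsic coordinates in Lemma 2 are a form of the nested Markov parametrization [6]. The perturbation in its proof follows the ideas of Evans [5] and the parity construction of Shpitser and Pearl [4]. Lemma 9 is the standard dimension argument for generic measurements [7, 8], which concerns one known family. Thm. 5 adds the comparison across graphs. The use of quadratic phases to attain minimum cuts is suggested by stabilizer tensor networks [11]. Bernardi et al. [12] bound the dimensions of tensor network varieties, a problem related to that of Thm. 6.
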